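\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}

\title{Accuracy of Stochastic Molecular Sampling in the Thermodynamic Limit of a Mixing Fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the configurational bias of the BAOAB method, and of its high friction limit, when the number $N$ of particles grows at fixed density and fixed stepsize $h$. The spectral gap of the dynamics vanishes in this limit, so the usual error estimates degenerate. We consider smooth short-range force fields in three dimensions, of arbitrary strength and sign, which are switched off in overcrowded neighbourhoods. If the equilibrium state satisfies a Dobrushin--Shlosman mixing condition at the simulated density, we prove that both methods compute local averages with error $O(h^2+1/N)$. The constant and the stepsize threshold are independent of $N$. For the limit method $h=\delta t^2/2$, so the 4th order superconvergence found by Leimkuhler and Matthews survives the thermodynamic limit. The mixing condition concerns only static equilibrium in one cube, and we verify it at low density and at high temperature. Without it, at every density and temperature, we show that the relative Fisher information is $O(Nh^4)$ and that the error in the pressure vanishes as $h\to0$ and $N\to\infty$ in any manner.
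\end{abstract}

\noindent{\bf keywords:} molecular dynamics; sampling; Langevin dynamics; Brownian dynamics; thermodynamic limit.

\section{Introduction}

Let $U$ be the potential energy of $N$ identical particles in the periodic box $\T=(\R/L\mathbb Z)^3$, $L\ge1$, with volume $V=L^3$ and density $\rho=N/V$. We take unit masses and absorb $1/k_BT$ into $U$. The distribution to be sampled is then $\pi\propto e^{-U}$, and the force is $F=-\nabla U$. Leimkuhler and Matthews \cite{LM} proposed for this purpose the BAOAB splitting of Langevin dynamics and its high friction limit,
\begin{equation}\label{limit}
x_{n+1}=x_n+hF(x_n)+\sqrt{h/2}\,(R_n+R_{n+1}),
\end{equation}
where the $R_n$ are independent standard normal vectors. At fixed $N$, each method computes stationary averages to second order in its own stepsize \cite{LMT,Vil,LMS}. The stepsize of Eq.~\ref{limit} is $h=\delta t^2/2$ in terms of the Langevin stepsize, so this method is superconvergent.

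In practice the stepsize is chosen from the force field and is kept fixed however large the system may be. The fixed-$N$ theory does not justify this. Following \cite{TT}, it expresses the error through the inverse of the generator, and the Poincar\'e constant of $\pi$ is at least of order $L^2$. There is also a physical reason for caution. A discretized fluid is driven slightly out of equilibrium everywhere in its bulk, while density waves of long wavelength relax arbitrarily slowly. One has to exclude that the drive builds up such waves, or nucleates a second phase.

In this article we show that \emph{both methods retain their order in the thermodynamic limit at any density where the equilibrium state satisfies a Dobrushin--Shlosman condition} (Theorem~\ref{main}). The force fields are smooth, of short range, and switched off under overcrowding. The interactions need not be weak. Nothing is assumed about the dynamics, or about equilibrium at other densities, where phase transitions may occur. If the mixing condition is dropped, the computed pressure is still consistent uniformly in large $N$ (Theorem~\ref{press}).

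The closest earlier work concerns bias bounds for averaged observables \cite{DE} and the delocalization of bias \cite{CCNW,LZ,CCNW2}. In \cite{CCNW2} the marginal bias of BAOAB, including its high friction limit, is bounded by $O(\delta t)$ up to logarithms of the dimension, for strongly convex potentials with weak or sparse interactions. In \cite{LZ} convexity is replaced by a logarithmic Sobolev inequality and conditional transport inequalities, for the Euler--Maruyama method. These bounds are uniform in the dimension only when a contraction rate or a Sobolev constant is, which excludes a fluid in a growing box.

Our proof never inverts the Langevin generator. A bound on the Fisher information shows that the numerical fluid is close to equilibrium on scales up to $1/h$, with a random local activity. A discrete balance of forces then shows that this activity differs from its correct value by $O(h+N^{-1/2})$. The number of particles is conserved, so only the square of the deviation enters averages.

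Several ideas are borrowed. Local equilibrium from Fisher information, and $H^{-1}$ estimates, come from the theory of hydrodynamic limits \cite{GPV,Var}, as does multiscale summation in three dimensions \cite{EMY}. Fisher information was proposed as a measure of nonconvex sampling error in \cite{BCESZ}. We also use Villani's twisted quadratic form \cite{Villani}, integration by parts on graphs as in \cite{LV}, and Stein's method for Gibbs point processes \cite{SS}.

Section 2 describes the setting and states the results. Sections 3 and 4 bound the Fisher information for the two methods. Sections 5 and 6 establish local equilibrium and the balance of forces, and Section 7 combines them.

\section{Background}

A configuration $X$ is a finite collection of points of $\T$, and $X-y$ is its translate. Let $\omega=(\omega_0,\dots,\omega_m)$ be smooth on $\R^3$, with
\[
\omega_0(r)=(1+|r|^2)^{-3},\qquad |\partial^\alpha\omega(r)|\le C_\alpha(1+|r|)^{-6-|\alpha|}.
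\]
We consider potentials of embedded-atom form,
\begin{equation}\label{ff}
U(X)=\sum_{x\in X}\Phi\big(\mathbf n(x,X\setminus x)\big),\qquad \mathbf n(y,X)=\sum_{x\in X}\omega(y-x),
\end{equation}
where $\Phi$ is smooth and vanishes when the component $n_0$ exceeds some $n_*$. Kernels on $\T$ are always summed over periodic images. A particle is \emph{active} if its value of $n_0$ is at most $n_*$.

For example, let $\omega_1$ be a Lennard-Jones potential with a smoothed core and let $\Phi=\frac12\chi(n_0)n_1$, with $\chi$ a cutoff. This is the usual pair interaction wherever the crowding is below a threshold, which may be as high as we please. The switch keeps the forces Lipschitz uniformly in $N$.

The $i$th term of Eq.~\ref{ff} exerts a force $f=-\sum_l\partial_l\Phi\,\nabla\omega_l(r)$ on particle $i$, and $-f$ on particle $j$, for each bond $r$ from an image of $x_j$ to $x_i$. Let $S_i=\sum f\otimes r$, summed over these bonds. The density and pressure tensor in a cube $Q$ are
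\[
\rho_Q=\frac{|X\cap Q|}{|Q|},\qquad \Sigma_Q=\frac1{|Q|}\sum_{x_i\in Q}(I+S_i).
\]
We write $Q_1$ for the unit cube.

Observables are measured by their response to added particles. Put $D_au(X)=u(X\cup a)-u(X)$. Let $k_r[u](a_1,\dots,a_r)$ be the supremum of $|D_{a_1'}\cdots D_{a_r'}u(X)|$ over all $X$ and all $|a_j'-a_j|<1$, and set
\[
[u]_r=\int_{\T^r}k_r[u],\qquad |u|_r=\sum_{s=1}^r[u]_s,\qquad \|u\|_r=\sup|u|+|u|_r .
\]
By the rule $D_a(uv)=uD_av+(D_au)\,v(\cdot\cup a)$ and Taylor's theorem, bounds on $\|\cdot\|_r$ are preserved by products and smooth functions. The insertion factor is $\lambda(y,X)=\exp(-D_yU(X))$.

The following facts are checked in the Appendix. Here and below, constants $c,C>0$ are independent of $N$, $L$ and $h$.
\begin{itemize}
\item[(F1)] $c\le\lambda\le C$, $\|\lambda(0,\cdot)\|_3\le C$, $k_1[\lambda(0,\cdot)]\le C\omega_0$, and $\sum_{x\in X}|D_a\lambda(x,X\setminus x)|\le C$.
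\item[(F2)] For $k\ge1$, the row sums $\sum_{i_2,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}U|$ are at most $C_k$.
\item[(F3)] A unit ball contains at most $C$ active particles, and the sum of $|F_i|^2$ over all particles in it is at most $C$. Also $|S_i|\le C$, and $S_i=0$ for inactive particles.
\item[(F4)] For a fixed cube $Q$, the observables $u=\rho_Q,\Sigma_Q$ satisfy $|u|_3\le C_Q$ and $k_1[u]\le C_Q\omega_0$.
\end{itemize}
The bound $|u|_3\le C$ also holds for any bounded measurable function of the configuration in a fixed window. It holds for the energy in $Q_1$, and for a bin of the radial distribution histogram with centres in $Q_1$ weighted by $\chi(n_0)$.

\subsection{Timestepping methods}

We write $h$ for the stepsize of either method. For BAOAB the friction $\gamma\in(0,\infty)$ is fixed, and $c_1=e^{-\gamma h}$. Observed just after the Ornstein--Uhlenbeck substep, BAOAB is the Markov chain which applies the Verlet map $\psi:(y,p)\mapsto(y',p')$,
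\begin{equation}\label{baoab}
x=y+\tfrac h2p,\qquad p'=p+hF(x),\qquad y'=x+\tfrac h2p',
\end{equation}
and then replaces $p'$ by $c_1p'+\sqrt{1-c_1^2}\,R$. With $\tau=h/2$, the limit method is the chain
\begin{equation}\label{markov}
x=y+r,\qquad y'=y+2r+2\tau F(x),\qquad r=\sqrt\tau R .
\end{equation}
In both cases the points $x$ are the samples.

By (F2), for $h\le c$ the state after two steps of Eq.~\ref{baoab}, or one step of Eq.~\ref{markov}, is a diffeomorphic function of the noise before reduction modulo $L$. Its derivatives and inverse Jacobian are bounded. These transition densities are therefore positive and continuous, and have bounded Fisher information at fixed $N$ and $h$. Since $|p|^2$ is a Lyapunov function, each chain has a unique invariant law \cite{MSH}. By convexity this law has finite Fisher information.

We denote the stationary law of $x$ by $\mu$, and stationary expectations by $\E$. Uniqueness makes $\mu$ invariant under translations and permutations. Each stationary momentum component is a standard normal variable plus a variable bounded by $C$.

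\subsection{Equilibrium mixing and the results}

Let $\dd\xi$ denote the measure $\sum_k\frac1{k!}\dd x_1\cdots\dd x_k$ on configurations. The grand canonical law at activity $t$ is $\pi_t(\dd\xi)=\Xi(t)^{-1}t^{|\xi|}e^{-U(\xi)}\dd\xi$. Its pressure is $P(t)=V^{-1}\log\Xi(t)$ and its mean density is $\rho(t)=tP'(t)$. \emph{We fix $z$ by $\rho(z)=N/V$.}

For a cube $Q$, let $q(\xi|X)$ be the conditional density of the particles in $Q$ given those of $X$ outside $Q$. Let $\pi_{Q,t}$ be the corresponding conditional expectation.

\medskip\noindent{\bf Condition DS$(b,\theta)$.} \emph{For $Q=[0,b)^3$ and $t=z$, there is a function $\alpha\ge0$ with $\int_{\T\setminus Q}\int_Q\alpha(a,y)\dd y\dd a\le\theta b^3$ such that}
\begin{equation}\label{DS}
\Big|\int D_aq(\xi|X)\,v(\xi)\dd\xi\Big|\le\int_Q\alpha(a,y)\sup_\xi|D_yv(\xi)|\dd y
\end{equation}
\emph{for all $X$, all $a\notin Q$, and all $v$ with bounded differences.}
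\medskip

With $\theta<1$ this is a continuum form of the uniqueness criterion of Dobrushin and Shlosman \cite{DS}. Eq.~\ref{DS} holds if the two conditional laws can be coupled so that the points where they disagree have intensity at most $\alpha(a,\cdot)$. The condition compares a surface effect with a volume. It thus holds for large $b$ whenever $\alpha$ can be taken to be a fixed integrable function of $a-y$.

For bounded $t$ and fixed $Q$, (F1) gives
\begin{equation}\label{crude}
|D_{a_1}\cdots D_{a_j}q(\xi|X)|\le C(Ct)^{|\xi|}\kappa_j(a_1,\dots,a_j),\qquad j\le3,
\end{equation}
where $\kappa_0=1$, $\kappa_1=\omega_0$, and the local suprema of $\kappa_j$ have integral at most $C$. Subtracting $v(\emptyset)$ from $v$ shows that Eq.~\ref{DS} always holds with $\alpha=Cz\,\omega_0(a)$. If $\Phi$ is replaced by $\beta\Phi$ with $\beta\le1$, this $\alpha$ gains a factor $\beta$. Since $c\le\rho/z\le C$ (Eq.~\ref{thermo} below), DS$(1,\frac12)$ holds for every force field at low density, and at every density at high temperature.

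\begin{theorem}\label{main}
Fix a force field as in Eq.~\ref{ff}, one of the two methods, and numbers $0<\rho_-\le\rho_+$, $b\ge1$ and $\theta<1$. There are $h_0,C>0$, depending only on these data, with the following property. If $N/V\in[\rho_-,\rho_+]$, DS$(b,\theta)$ holds and $h\le h_0$, then every observable satisfies
\[
|\mu(u)-\pi(u)|+|\mu(u)-\pi_z(u)|\le C|u|_3\,\big(h^2+N^{-1}\big).
\]
In particular, the law of the configuration in a fixed window has total variation error $O(h^2+N^{-1})$.
\end{theorem}

\begin{theorem}\label{press}
Fix a force field as in Eq.~\ref{ff}, one of the two methods, and $0<\rho_-\le\rho_+$. For every $\eta>0$ there are $h_0,N_0$ such that $|\mu(\Sigma_{Q_1})-P(z)I|\le\eta$ whenever $h\le h_0$, $N\ge N_0$ and $N/V\in[\rho_-,\rho_+]$. No mixing condition is required.
\end{theorem}

\section{Fisher Information of the Invariant Measure}

Write $\mathcal I(\mu|\pi)=\int|\nabla\log(\mu/\pi)|^2\dd\mu$. This section and the next use no property of $U$ other than (F2).

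\begin{proposition}\label{fisher}
For either method and $h\le c$, we have $\mathcal I(\mu|\pi)\le CNh^4$.
\end{proposition}

The $N$-dependence of Taylor expansions is controlled as follows. A \emph{connected contraction} is a product of symmetric tensors with bounded row sums, whose indices are summed in pairs along the edges of a connected graph. Some indices may be left free. Fix one index, drop the constraints on the edges outside a spanning tree, and sum absolute values starting from the leaves. The result is at most $C$. Hence a scalar connected contraction is $O(N)$, a vector one has bounded components, and a matrix one has bounded operator norm. By H\"older's inequality, applying one to $k$ copies of $p$ gives at most $C\sum_i|p_i|^k$.

\begin{proof}[Proof for BAOAB]
Let $m$ be the invariant density of $(y,p)$ and let $H=U(y)+|p|^2/2$. Put $s=(s_y,s_p)=\nabla\log(me^H)$, $\mathcal I=\E|s|^2$ and $\mathcal I_p=\E|s_p|^2$.

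With $v=p+\frac h2F(x)$, the points $y'$ and $y$ are $x\pm\frac h2v+\frac{h^2}4F(x)$. The energy error $\mathcal E=H\circ\psi-H$ is therefore
\[
\mathcal E=h^3g(x,v)+O(h^5),\qquad g(x,v)=\tfrac14v\cdot U''F+\tfrac1{24}U'''[v,v,v].
\]
In the variables $(y,p)$ this reads $\mathcal E=h^3g+\frac12h^4(p\cdot\nabla_y+F\cdot\nabla_p)g+O(h^5)$. The remainder has mean $O(Nh^5)$, and $\E|\nabla\mathcal E|^2\le CNh^6$.

Both coefficients have the form $e^H\dv(e^{-H}B)$ with $\E|B|^2\le CN$. For the first, take $B=-(0,\frac14U''F+\frac1{24}U'''[p,p]+\frac1{12}\nabla\Delta U)$. For the second, take $B=\frac12(\nabla_pg,-\nabla_yg)$. The mean of such a term is $-\E[B\cdot s]$.

The map $\psi$ preserves volume, so it changes the entropy relative to $e^{-H}$ by $\E\mathcal E$. The Ornstein--Uhlenbeck flow removes entropy at a rate equal to $\gamma$ times the momentum Fisher information, which decreases along that flow. Stationarity gives
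\begin{equation}\label{Ip}
\gamma h\,\mathcal I_p\le\E\mathcal E\le Ch^3\sqrt{N\mathcal I}+CNh^5 .
\end{equation}

Next we follow the score through one step. The map $\psi$ sends it to $(D\psi)^{-T}(s+\nabla\mathcal E)$. By Mehler's formula, the Ornstein--Uhlenbeck step multiplies its $p$-component by $c_1$ and takes a conditional expectation. The new score is thus a conditional expectation of
\[
\big(s_y+hU''s_p,\ s_p-hs_y-\gamma hs_p\big)+O(h^2|s|+|\nabla\mathcal E|).
\]
The terms of order $h$ change the convex form $|s_y+s_p|^2+|s_p|^2$ by at most $-h|s_y|^2+Ch|s_p|^2$. Jensen's inequality and stationarity yield
\[
h\mathcal I\le Ch\mathcal I_p+Ch^2\mathcal I+Ch^3\sqrt{N\mathcal I}+CNh^6 .
\]
With Eq.~\ref{Ip}, this gives $\mathcal I\le CNh^4$.

Finally, $(y,p)\mapsto(x,v)$ preserves volume and has bounded inverse Jacobian. It changes $H$ by a function whose gradient has mean square $O(Nh^4)$, since the term of order $h$ cancels. The bound therefore holds for the law of $(x,v)$, and so for its marginal $\mu$.
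\end{proof}

\section{The Limit Method}

For Eq.~\ref{markov} the entropy balance has to be followed to order $h^5$. The next lemma removes the need to compute the coefficients. Write $\dv_\pi B=\dv B-\nabla U\cdot B$. Call an expression \emph{universal} if it is a finite combination of connected contractions of derivatives of $U$ at one point, with coefficients independent of $U$ and of the dimension.

\begin{lemma}\label{graphs}
If a universal scalar $W$ has $\pi(W)=0$ for every smooth periodic $U$, then $W=\dv_\pi B$ for a universal vector $B$.
\end{lemma}

\begin{proof}
A term containing a first derivative of $U$ has the form $\nabla U\cdot B=\dv B-\dv_\pi B$ with $B$ connected. The terms of $\dv B$ have fewer factors. By induction $W=\dv_\pi B+W'$, where $W'$ contains only derivatives of order at least two and $\pi(W')=0$.

Apply this to $\beta U$, where $U$ has a unique nondegenerate global minimum, and let $\beta\to\infty$. The part of $W'$ of highest degree in $U$ must vanish at the minimum. The derivatives of order at least two can be prescribed there freely within an open set, so this polynomial is zero. Descending in the degree gives $W'=0$.
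\end{proof}

\begin{proof}[Proof of Proposition~\ref{fisher} for the limit method]
Let $m$ be the invariant density of $y$. Define
\[
\nu\propto e^{-\tilde U},\qquad \tilde U=U+\tau U_1,\qquad U_1=\tfrac12(|\nabla U|^2-\Delta U).
\]
Let $\nu'$ be the image of $\nu$ after one step, and let $W=\log(\nu'/\nu)$.

\emph{Expansion of $W$.} Given $(y',r)$, the point $x$ solves $x-2\tau\nabla U(x)=y'-r$. A change of variables gives
\[
W(y')=\log\E_r e^{\Theta(y',r)},\qquad \Theta=\tilde U(y')-\tilde U(x-r)-\log\det(I-2\tau U''(x)).
\]
The matrix $(I-2\tau U'')^{-1}$ has bounded row sums. All derivatives of $\Theta$ in $(\tau,y',r)$ are therefore sums of connected contractions.

The function $\phi(t,r)=\log\E e^{\Theta(y',r+\sqrt tR)}$ is periodic in $r$ and solves $2\partial_t\phi=\Delta\phi+|\nabla\phi|^2$. This equation shows that its Taylor coefficients of positive order in $t$ are again sums of connected contractions. The Taylor polynomial of degree four solves the equation with residual $O(Nt^4)$. By the maximum principle it differs from $\phi$ by $O(Nt^5)$. Setting $t=\tau$, $r=0$ and expanding in $\tau$, we obtain
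\begin{equation}\label{Wexp}
W=\sum_{k=1}^4\tau^kW_k+O(N\tau^5)
\end{equation}
uniformly, with universal $W_k$.

To find $W_1$ and $W_2$ we may fix $N$. At fixed $x$, the step $y\mapsto y'$ is the reflection about $\bar y=x-\tau\nabla U(x)$, which is a volume preserving involution. Hence $e^{W(y)}=\E[e^{-\mathcal E}|y]$, where now
\[
\mathcal E=\tilde U(y')-\tilde U(y)-(y'-y)\cdot\nabla U(x)=\tfrac13U'''(\bar y)[v,v,v]-\tau v\cdot\nabla\Delta U(\bar y)+O(\tau^{5/2})
\]
and $v=\bar y-y=r-\tau\nabla U(y)+O(\tau^{3/2})$. Up to $O(\tau^{5/2})$, the two terms have means $\pm\tau^2(\Delta^2U-\nabla U\cdot\nabla\Delta U)$, which cancel. Since $\E[\mathcal E^2|y]=O(\tau^3)$, we get $W_1=W_2=0$.

The identity $\nu(e^W)=1$ now gives $\pi(W_3)=0$. By Lemma~\ref{graphs}, $W_3=\dv_\pi B_3=\dv_\nu B_3+\tau\nabla U_1\cdot B_3$. At the next order the identity gives $\pi(W_4+\nabla U_1\cdot B_3)=0$, so this function is $\dv_\pi B_4$. Therefore $W=\tau^3\dv_\nu(B_3+\tau B_4)+O(N\tau^5)$. With $s=\nabla\log(m/\nu)$ and $\mathcal I=\E|s|^2$,
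\begin{equation}\label{mW}
m(W)\le C\tau^3\sqrt{N\mathcal I}+CN\tau^5 .
\end{equation}

We also need $\nabla W$. When $y\sim\nu$, the law of $r$ given $y'$ is proportional to $\exp(-|r|^2/2\tau+\Theta)$, which is $1/(2\tau)$-strongly log-concave. It satisfies the Poincar\'e, logarithmic Sobolev and Talagrand inequalities with constants $C\tau$ \cite{OV}. In particular $W''$, the conditional mean of $\nabla^2_{y'}\Theta$ plus the conditional covariance of $\nabla_{y'}\Theta$, is bounded. The inequality $|\nabla f|^2\le4\sup|f|\sup\|f''\|$, applied to the remainder in Eq.~\ref{Wexp}, gives $|\nabla W|^2\le CN\tau^5$.

\emph{Entropy dissipation.} Write $\E_m$ and $\E_\nu$ for conditional expectations given $y'$ when $y\sim m$ and $y\sim\nu$. By the chain rule and stationarity, the mean relative entropy between these conditional laws is $\mathrm{KL}(m|\nu)-\mathrm{KL}(m|\nu')=m(W)$. Their mean squared Wasserstein distance in $r$ is thus at most $C\tau\,m(W)$.

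Differentiate $(m/\nu')(y')=\E_\nu[(m/\nu)(y)]$, using first $r$ and then $x$ as the variable of integration. This gives
\begin{align*}
(s-\nabla W)(y')&=\E_m[(I-2\tau U''(x))^{-1}s(y)]+(\E_m-\E_\nu)[\nabla_{y'}\Theta],\\
(s-\nabla W)(y')&=-\E_m[s(y)]+(\E_m-\E_\nu)[\nabla\tilde U(y)-r/\tau].
\end{align*}
On adding, the terms in $s(y)$ cancel up to $O(\tau|s|)$. The other integrands are $C/\tau$-Lipschitz in $r$. Hence
\[
\mathcal I\le C\tau^2\mathcal I+C\tau^{-1}m(W)+CN\tau^5,
\]
and Eq.~\ref{mW} gives $\mathcal I\le CN\tau^4$.

\emph{Passage to $x$.} Let $\bar\nu$ be the law of $y+r$ for $y\sim\nu$. Up to a constant, $\log(\bar\nu/\pi)=\log\E_re^{U(x)-\tilde U(x-r)}$. This has an expansion like Eq.~\ref{Wexp}, whose first coefficient vanishes by the choice of $U_1$. As above, its squared gradient is at most $CN\tau^4$. Conditioning now on $x$,
\[
\nabla\log(\mu/\bar\nu)=\E_m[s(y)]-(\E_m-\E_\nu)[\nabla\tilde U(y)].
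\]
The conditional law under $\nu$ is again strongly log-concave. By the Talagrand and logarithmic Sobolev inequalities, the last term has mean square at most $C\tau^2\mathcal I$.
\end{proof}

\section{Local Equilibrium}

From now on $\rho\in[\rho_-,\rho_+]$, $L$ is large and $h$ is small. Put $\eps^2=h^2+1/V$. Let $K$ be the probability density on $\R^3$ proportional to $\exp(-\sqrt{1+h^2|y|^2})$. Its second moment is $O(h^{-2})$, and on $\T$
\begin{equation}\label{K}
|\nabla^kK|\le C_kh^kK,\qquad K(y+r)\le e^{h|r|}K(y),\qquad \sup K\le C\eps^2 .
\end{equation}

A \emph{field} is a function $H(y,X)$. An observable defines the field $u(y,X)=u(X-y)$. We write $\av H=V^{-1}\E\int H\dd y$ and $\|H\|=\av{|H|^2}^{1/2}$. With $X^i=X\setminus x_i$ and $\lambda_i=\lambda(x_i,X^i)$, the local density, pressure and activity are
\[
\varrho=\sum_iK(y-x_i),\qquad \Sigma=\sum_iK(y-x_i)(I+S_i),\qquad \zeta=\sum_i\frac{K(y-x_i)}{\lambda_i}.
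\]
The last is a particle-removal form of Widom's estimator \cite{Widom}, and $c\varrho\le\zeta\le C\varrho$. Set
\[
Z=\|\zeta-z\|,\qquad Z_\varrho=\|\varrho-\rho\|,\qquad \vartheta=\eps+\sqrt{hZ}+hZ .
\]
These are finite for each $N$. In an identity between fields, $O(\vartheta)$ denotes a field of norm at most $C\vartheta$. Note that $h\|\varrho\|\le C\vartheta$. By Eq.~\ref{K}, for a fixed cube,
\begin{equation}\label{cube}
K*\rho_Q=\varrho+O(\vartheta),\qquad K*\Sigma_Q=\Sigma+O(\vartheta).
\end{equation}

Define the divergence of a field at activity $t$ by
\[
\D_tG(X)=\sum_i\frac{G(x_i,X^i)}{\lambda_i}-t\int G(y,X)\dd y .
\]
The definition of $\pi_t$ gives the Georgii--Nguyen--Zessin identity $\pi_t(\D_tG)=0$ \cite{NZ}. It implies
\begin{equation}\label{thermo}
c\le P'(t)=\rho(t)/t\le C\quad(t>0),\qquad \rho'(t)\ge c\quad(0<t\le2z).
\end{equation}
The first statement follows from $G=\lambda$. The second is Ginibre's bound \cite{Gin}. To see it, let $g=\D_t\lambda$, so that $\pi_t(fg)=t\,\pi_t(\int\lambda D_yf\dd y)$. Taking $f=|X|$ and $f=g$ gives $\pi_t(|X|g)=V\rho(t)$ and $\pi_t(g^2)\le CV\rho(t)$. Hence $Vt\rho'(t)=\mathrm{Var}|X|\ge cV\rho(t)$.

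\subsection{The local activity}

We first show that $\mu$ nearly satisfies the same identity, with $\zeta$ in place of $t$. Call a field \emph{admissible} if $|H|\le C$ and $\int|D_aH(y,X)|\dd y\le C$ for all $a$ and $X$. Put $\mathcal PH(y)=\sum_iK(y-x_i)H(x_i,X^i)/\lambda_i$.

\begin{lemma}\label{act}
For admissible fields $A$ and $H$,
\[
|\av{A\,(\mathcal PH-\zeta\,K*H)}|\le Ch\min(\|A\|,\|H\|)+C\vartheta^2 .
\]
In particular, taking $A=1$,
\begin{equation}\label{act1}
|V^{-1}\E\,\D_zH|\le C(Z+h)\|H\|+C\vartheta^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $f_i(y)$ be the conditional density of $x_i$ given the other particles, divided by $\lambda(y,X^i)$. Then $\nabla\log f_i=\nabla_{x_i}\log(\mu/\pi)$, so Proposition~\ref{fisher} gives
\begin{equation}\label{sqrt}
V^{-1}\sum_i\E\int|\nabla\sqrt{f_i}|^2\le Ch^4 .
\end{equation}
In the $i$th term of the average, replace $A$ and $H$ by $A_i=A(\cdot,X^i)$ and $H_i=H(\cdot,X^i)$. The total cost is at most $C\sup K$. Integrating over $x_i$ then leaves
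\[
V^{-1}\sum_i\E\iiint K(y_0-y)K(y_0-y')\,A_i(y_0)H_i(y)\,[f_i(y)-f_i(y')]\dd y_0\dd y\dd y' .
\]
Write the bracket as $g^2+2g\sqrt{f_i(y')}$, where $g=\sqrt{f_i(y)}-\sqrt{f_i(y')}$. By Eq.~\ref{sqrt} and the second moment of $K$, the term $g^2$ contributes at most $Ch^2$. For the other term, apply Cauchy--Schwarz and undo the replacement. This bounds it by $Ch(\av{\zeta A^2K*H^2}+\eps^2)^{1/2}$. With $a=\min(\|A\|,\|H\|)$, the average inside is at most $C(a^2+Za)$.
\end{proof}

For a field $G$, let $G^s(y,X)=G(y-s,X-s)$ and $w_G=\int G^s\dd s$. Then $w_G$ is the field of an observable with $\|w_G\|_r\le\int\|G(y,\cdot)\|_r\dd y$.

\begin{lemma}\label{point}
Fix $M$ and a cube $Q$. Suppose that $u=\D_tG$ with $t\le M$, that $|u|\le C(1+|X\cap Q|)$ and $[u]_1\le C$, and that
\begin{equation}\label{moment}
\int\big(\|G(y,\cdot)\|_1+|y|\sup|G(y,\cdot)|\big)\dd y\le C .
\end{equation}
Then $K*u=(\zeta-t)\,K*w_G+O(\vartheta)$ on $\{\zeta\le M\}$.
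\end{lemma}

\begin{proof}
We have $K*u(y_0)=\int K(y_0-s)\D_tG^s\dd s$. Where $G^s$ is evaluated at $y$, replace $K(y_0-s)$ by $K(y_0-y)$. By Eqs.~\ref{K} and \ref{moment}, the error is at most $Ch$ times the convolution of $1+\varrho$ with a measure of bounded mass. So $Y=K*u-(\zeta-t)K*w_G$ equals $\mathcal Pw_G-\zeta K*w_G+O(\vartheta)$.

Let $A=\chi(\zeta)Y$, where $0\le\chi\le1$ is a Lipschitz cutoff equal to one on $[0,M]$. Since $|K*u|\le C(1+\zeta)$, the field $A$ is a bounded Lipschitz function of $\zeta$, $K*u$ and $K*w_G$. Adding a particle changes each of these by at most $C$ in $L^1$; for $\zeta$ this uses the last part of (F1). Thus $A$ is admissible, and Lemma~\ref{act} gives $\|A\|^2\le\av{AY}\le C\vartheta\|A\|+C\vartheta^2$.
\end{proof}

\subsection{Observables as divergences}

\begin{lemma}\label{block}
Let $Q$ be a cube, $t\le M$ and $r\le2$. For $|\Psi|_{r+1}<\infty$ we have $\Psi-\pi_{Q,t}\Psi=\D_tG$, where $G$ vanishes for $y\notin Q$ and
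\[
\|G(y,\cdot)\|_r\le C\sum_{j=0}^r\int_{\T^j}\sup_{y'\in Q}k_{j+1}[\Psi](y',a)\dd a .
\]
The constant depends on $M$ and on the size of $Q$.
\end{lemma}

\begin{proof}
Let $f=\Psi-\pi_{Q,t}\Psi$ and $n=|X\cap Q|$. Define
\[
T(X)=\sum_{k\ge0}\frac{t^k\,n!}{(n+k)!}\int_{Q^k}e^{U(X)-U(X\cup\mathbf y)}f(X\cup\mathbf y)\dd\mathbf y,\qquad
G(y,X)=\frac{1_Q(y)\lambda(y,X)T(X\cup y)}{n+1}.
\]
Then $t\int G\dd y=T-f$, and $\sum_iG(x_i,X^i)/\lambda_i=T$ when $n>0$. When $n=0$ we have $T=0$, because $\pi_{Q,t}f=0$. Hence $\D_tG=f$.

For the bound, write $f(Y)=\int q(\xi|Y)[\Psi(Y)-\Psi((Y\setminus Q)\cup\xi)]\dd\xi$. A $j$-fold difference of the bracket at points $a$ outside $Q$ is at most $(|Y\cap Q|+|\xi|)\sup_{y'\in Q}k_{j+1}[\Psi](y',a)$. In the $k$th term of $G$ we have $|Y\cap Q|=n+k+1$, and $(n+k+1)\,n!/(n+k+1)!\le1/k!$. The remaining factors are $q$ and a product of $k+1$ insertion factors. They are controlled by Eq.~\ref{crude} and (F1), at a cost $C^{k+1}$. The product rule now bounds the differences at points outside $Q$. A difference at a point of $Q$ is at most twice the supremum of the function differenced, and $Q$ has bounded volume.
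\end{proof}

The mixing condition enters only through the next lemma.

\begin{lemma}\label{stein}
Assume DS$(b,\theta)$ with $\theta<1$, and let $r\le2$. Then $u-\pi_z(u)=\D_zG$ for a field $G$ with $\int\|G(y,\cdot)\|_r\dd y\le C|u|_{r+1}$. For $u=\rho_{Q_1}$ and $u=\Sigma_{Q_1}$, Eq.~\ref{moment} holds as well.
\end{lemma}

\begin{proof}
Let $Q=[0,b)^3$ and $\Pi=V^{-1}\int\pi_{Q+s,z}\dd s$. We claim that, for $j\le3$,
\begin{equation}\label{contract}
[\Pi u]_j\le\big(1-j(1-\theta)b^3/V\big)[u]_j+CV^{-1}|u|_{j-1},\qquad |u|_0=0 .
\end{equation}
The difference $D_{a_1}\cdots D_{a_j}\pi_{Q+s,z}u$ vanishes if some $a_l$ lies in $Q+s$. Otherwise we expand it by the product rule, according to how many differences fall on $q$.

If none does, the term is at most $\sup|D_{a_1}\cdots D_{a_j}u|$. The excluded values of $s$ have measure $jb^3$, unless two of the $a_l$ are within $2b$ of each other. On that set we bound the $j$-fold difference by twice a $(j-1)$-fold one. The contribution is at most $(1-jb^3/V)[u]_j+CV^{-1}|u|_{j-1}$.

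If exactly one does, use Eq.~\ref{DS}. After averaging in $s$, each of these $j$ terms is a convolution in one variable with a kernel of mass at most $\theta b^3/V$. They contribute at most $j\theta b^3V^{-1}[u]_j$.

If $l\ge2$ do, the differenced density has zero integral. We may then subtract the value of the other factor at $\xi=\emptyset$, which produces $(j-l+1)$-fold differences of $u$. By Eq.~\ref{crude} these terms contribute at most $CV^{-1}|u|_{j-1}$. This proves Eq.~\ref{contract}.

By induction on $j$, $|\Pi^nu|_j\le Ce^{-cn/V}|u|_j$. So $\Psi=V^{-1}\sum_{n\ge0}(\Pi^nu-\pi_z(u))$ converges pointwise, $|\Psi|_j\le C|u|_j$, and
\[
u-\pi_z(u)=\int(\Psi-\pi_{Q+s,z}\Psi)\dd s .
\]
Apply Lemma~\ref{block} and integrate over $s$.

For the last assertion, replace $\alpha(a,\cdot)$ by $Cz\,\omega_0(a)$ whenever the latter has the smaller integral. The convolution kernel then has a first moment of at most $C/V$. Consequently the contraction for $j=1$ persists with the weight $1+c|a|$, for small $c$. By (F4), $k_1[\Psi]$ has a bounded first moment, and Lemma~\ref{block} with $r=0$ gives Eq.~\ref{moment}.
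\end{proof}

For this $G$ we have $\pi_t(u)-\pi_z(u)=(t-z)\pi_t(w_G)$. Applying the same identity to $w_G$ gives, for $|u|_3\le C$,
\begin{equation}\label{resp}
\pi_t(u)-\pi_z(u)=(t-z)\,\dot u+O(|t-z|^2),\qquad \dot u:=\frac{\mathrm d}{\mathrm dt}\pi_t(u)\Big|_{t=z}=\pi_z(w_G)=O(1).
\end{equation}

\begin{lemma}\label{fluct}
Assume DS$(b,\theta)$ with $\theta<1$. If $\|u\|_2\le C$ and $K'$ is an even probability density on $\T$, then
$\|K'*u-\pi_z(u)\|^2\le C(Z^2+\vartheta^2+\sup K')$.
\end{lemma}

\begin{proof}
Let $Y=K'*u-\pi_z(u)$. By Lemma~\ref{stein}, $Y(y_0)=\D_zg_{y_0}$, where $g_{y_0}=\int K'(y_0-s)G^s\dd s$. Put $H(y,X)=\int Y(y_0,X)g_{y_0}(y,X)\dd y_0$. This field is admissible, and $\|H\|\le C\|Y\|$ by Young's inequality. Removing a particle changes $Y$ by at most $C\sup K'$. Hence $\|Y\|^2=V^{-1}\E\D_zH+O(\sup K')$, and Eq.~\ref{act1} completes the proof.
\end{proof}

\subsection{The equation of state}

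The mixing condition says nothing about activities far from $z$. There we use a virial theorem, valid in every phase.

\begin{lemma}\label{eos}
Fix $M\ge2z+1$ and $\eta>0$. For large $L$ and small $h$ there is a field $Y\ge0$, with $\|Y\|\le\eta Z_\varrho+C_{M,\eta}\vartheta$, such that on $\{\zeta\le M\}$
\[
|\Sigma-P(\zeta)I|\le\eta+Y,\qquad (\varrho-\rho)(P(\zeta)-P(z))\ge\frac cM(\zeta-z)^2-\eta-Y .
\]
Here $c$ is independent of $M$ and $\eta$. Moreover $|\pi_t(\Sigma_{Q_1})-P(t)I|\le\eta$ for $t\le M$.
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $M$, and $0<t\le M$. By (F1), all the Gibbs measures that occur have one- and two-point intensities at most $C$. Deleting a set of bonds changes the energy and the total virial by at most $C\sum\omega_0(r)$, summed over those bonds. By Jensen's inequality, it changes a log partition function by at most the larger of the two expectations of this bound.

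Let $Q$ have side $\ell\le L$, and let $\Xi_D$ be the partition function of $D\subset\R^3$ with free boundary. Tile $\T$, and $D=(I+A)Q$ with $|A|\le\frac12$, by cubes of side $\sqrt\ell$ and a boundary layer. Delete the bonds between different pieces. Since $\int|r|\omega_0<\infty$ and $0\le\log\Xi_D\le C|D|$ for every set $D$, comparison of the two tilings gives
\[
\log\Xi_{(I+A)Q}(t)=\ell^3\det(I+A)P(t)+O(\ell^{5/2}).
\]
In the same way, the partition function of $Q\subset\T$ with exterior $X$ satisfies
\begin{equation}\label{XiQ}
\log\Xi_Q(t|X)=\ell^3P(t)+O(\ell^{5/2}+\mathfrak m),\qquad \mathfrak m(X)=\int_Qn_0(y,X\setminus Q)\dd y .
\end{equation}

The deformation $I+A$ changes the free-boundary energy of $\xi$ by $-A:\sum_iS_i+O(|A|^2|\xi|)$. Changing variables and using Jensen's inequality,
\[
\log\Xi_{(I+A)Q}(t)\ge\log\Xi_Q(t|X)+\ell^3A:\pi_{Q,t}\Sigma_Q-C(|A|^2\ell^3+\ell^2+\mathfrak m).
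\]
Letting $A$ range over the matrices of norm $\ell^{-1/4}$ gives
\begin{equation}\label{virial}
|\pi_{Q,t}\Sigma_Q-P(t)I|\le\mathfrak e,\qquad \mathfrak e:=C(\ell^{-1/4}+\ell^{-11/4}\mathfrak m).
\end{equation}
Since $\pi_t(\mathfrak m)\le C\ell^2$, the last assertion follows.

Next, $\log\Xi_Q(t|X)$ is convex in $\log t$. By Eq.~\ref{XiQ}, $\pi_{Q,t}\rho_Q\,\log(t/z)\ge P(t)-P(z)-\mathfrak e$. Multiply this by $\bar\rho(t)=(P(t)-P(z))/\log(t/z)\in[0,C]$ to get
\begin{equation}\label{mono}
(\pi_{Q,t}\rho_Q-\rho)(P(t)-P(z))\ge(\bar\rho(t)-\rho)(P(t)-P(z))-C\mathfrak e\ge\frac cM(t-z)^2-C\mathfrak e .
\end{equation}
For the second inequality, note that $\bar\rho(t)$ is the average of $\rho(\cdot)$ between $z$ and $t$ on the logarithmic scale. By Eq.~\ref{thermo}, $\bar\rho(t)-\rho$ has the sign of $t-z$ and modulus at least $c\min(|t-z|,1)$.

Now apply Lemmas~\ref{block} and \ref{point}, and Eq.~\ref{cube}. For each fixed $t$, on $\{\zeta\le M\}$,
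\[
|\varrho-K*\pi_{Q,t}\rho_Q|+|\Sigma-K*\pi_{Q,t}\Sigma_Q|\le C_\ell|\zeta-t|+Y_t,\qquad \|Y_t\|\le C_\ell\vartheta .
\]
The field $K*\mathfrak m$ is the convolution of $\varrho$ with a kernel of mass at most $C\ell^2$. So $K*\mathfrak e$ is at most $C\ell^{-1/4}$ plus a field of norm $C\ell^{-3/4}Z_\varrho$. Choose $\ell$ large, and then a sufficiently fine finite grid of values of $t$. At each point use the grid value nearest to $\zeta$ in Eqs.~\ref{virial} and \ref{mono}, averaged with $K$.
\end{proof}

\section{The Balance of Forces}

So far we have used only the Fisher information, which hardly detects slow variations of $\zeta$. To control these we return to the schemes. Both can be written exactly as
\begin{equation}\label{qrec}
\hat x_{n+1}=\hat x_n+\sigma F(x_n)+\sqrt{2\sigma}\,R_{n+1},\qquad \hat x=x+d,\qquad ch\le\sigma\le Ch,
\end{equation}
with $R_{n+1}$ independent of $(x_n,d_n)$. For the limit method, $d=r$ and $\sigma=h$. For BAOAB, $d=\kappa p$ and $\sigma=\kappa h$, where $\kappa=\frac h2(1+c_1)/(1-c_1)$; this follows by substitution in Eq.~\ref{baoab}.

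Let $\Lambda=\nabla\nabla\Delta^{-1}(\varrho-\rho)$. This matrix field has trace $\varrho-\rho$, spatial mean zero, and norm $Z_\varrho$.

\begin{lemma}\label{balance}
For every constant matrix $\bar\Sigma$,
\[
\av{\Lambda:(\Sigma-\bar\Sigma)}\le C\vartheta\,(Z_\varrho+\|\Sigma-\bar\Sigma\|+\vartheta).
\]
\end{lemma}

\begin{proof}
\emph{The displacement $d$.} Put $\hat\varrho=\sum_iK(y-\hat x_i)$ and $\varrho^+=\sum_iK(y-\hat x_i)e^{|d_i|}$. Go back one step for the limit method, and $O(1/h)$ steps for BAOAB, so that the momenta are damped by at least $\frac12$. The forces are bounded. Each term of $\varrho^+$ is therefore at most the earlier value of $K(y-\hat x_i)e^{|d_i|/2}$ times a factor which depends only on the intervening noise and has bounded second moment. Minkowski's inequality, Cauchy--Schwarz and stationarity give $\|\varrho^+\|\le C\|\varrho^+\|^{1/2}\|\hat\varrho\|^{1/2}$. Also $|\hat\varrho-\varrho|\le Ch\varrho^+$. Hence
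\begin{equation}\label{plus}
\|\varrho^+\|\le C\|\varrho\|,\qquad \hat\varrho=\varrho+O(\vartheta).
\end{equation}

Next consider $Y=\sum_iK(y-x_i)F_i\otimes d_i$. Let $m_*$ be the stationary density of $(x,d)$, and put $g=d+\varsigma\nabla_d\log m_*$, with $\varsigma=\tau$ for the limit method and $\varsigma=\kappa^2$ for BAOAB. In the notation of Sections 4 and 3 respectively,
\[
g=-\tau(s-\nabla\tilde U)\qquad\text{or}\qquad g=\kappa s_p-\tfrac12\kappa h(s_y-\nabla U).
\]
In both cases $\E|g|^2\le CNh^2$. Integrating by parts in $d$,
\[
\|Y\|^2=V^{-1}\sum_i\E\big[(K*Y)(x_i):F_i\otimes g_i+3\varsigma|F_i|^2(K*K)(0)\big].
\]
By (F3), $\sum_i|F_i|^2|(K*Y)(x_i)|^2\le C\int|Y|^2$. So $\|Y\|^2\le Ch\|Y\|+C\eps^2$, and $Y=O(\vartheta)$.

\emph{The mean increment.} By Eq.~\ref{qrec}, the conditional mean of the next value of $\hat\varrho$ is $\sum_i(e^{\sigma(\Delta-F_i\cdot\nabla)}K)(y-\hat x_i)$. The operator $(\Delta-F_i\cdot\nabla)^2$ is a double divergence. The mean increment is therefore
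\[
\sigma\Delta\hat\varrho-\sigma\dv\sum_iF_iK(y-\hat x_i)+\sigma\nabla\nabla:Y_1,\qquad |Y_1|\le Ch\hat\varrho .
\]
Moving $\hat x_i$ to $x_i$ gives
\[
\sum_iF_iK(y-\hat x_i)=\sum_iF_iK(y-x_i)-\dv(Y+Y_2),\qquad |Y_2|\le Ch\varrho^+ .
\]
The bond forces are equal and opposite, so, as in \cite{IK},
\[
\sum_iF_iK(y-x_i)=-\dv\sum_{\rm bonds}f\otimes r\int_0^1K(y-x_i+tr)\dd t=-\dv(\Sigma-\varrho I+Y_3).
\]
To bound $Y_3$, use $|f\otimes r|\le C\omega_0(r)$ and sum first over the active ends of the bonds. By (F3),
\[
|Y_3(y)|\le Ch\int_{\R^3}(1+|r|)\omega_0(r)\int_0^1\varrho(y-tr)\dd t\dd r .
\]
Altogether the mean increment is $\sigma\nabla\nabla:\Sigma'$, with $\Sigma'=\Sigma+O(\vartheta)$. Every term of $\Sigma'$ is a superposition of translates of $K$ and its derivatives. Differentiating in $y$ multiplies the majorant of each by $Ch$, so $\|\dv\Sigma'\|\le Ch\|\varrho\|\le C\vartheta$.

\emph{Stationarity.} We use the invariance of $\|\nabla\Delta^{-1}(\hat\varrho-\rho)\|^2$. In this squared norm the mean increment has size at most $C\sigma^2\vartheta^2$. The particles receive independent noises, so the centred increment has size at most $C\sigma\rho\int K^2\le C\sigma\eps^2$. The cross term is $-2\sigma\av{\hat\Lambda:\Sigma'}$, where $\hat\Lambda=\nabla\nabla\Delta^{-1}(\hat\varrho-\rho)$. The three terms sum to zero, and so $\av{\hat\Lambda:(\Sigma'-\bar\Sigma)}\le C\vartheta^2$. Finally $\hat\Lambda=\Lambda+O(\vartheta)$, by Eq.~\ref{plus}.
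\end{proof}

\section{Configurational Averages}

We now bound the left side of Lemma~\ref{balance} from below. Very dense regions behave like an ideal gas, because $|\Sigma-\varrho I|\le C$ by (F3). For $|\bar\Sigma|\le C$ and large $M$, on $\{\zeta>M\}$ we thus have
\begin{equation}\label{high}
\Lambda:(\Sigma-\bar\Sigma)\ge(\varrho-\rho)^2-C|\Lambda|\ge c(\zeta-z)^2-CM^{-2}|\Lambda|^2,
\end{equation}
with constants independent of $M$.

\begin{proof}[Proof of Theorem~\ref{press}]
Take $\bar\Sigma=P(z)I$. We have $Z_\varrho+\|\Sigma-\bar\Sigma\|\le C(1+Z)$ and $\vartheta\le C\sqrt\eps\,(1+Z)$. Combine Lemma~\ref{balance}, Eq.~\ref{high}, and Lemma~\ref{eos} with tolerance $M^{-2}$. This gives
\[
\frac cMZ^2\le(CM^{-2}+C_M\sqrt\eps)(1+Z)^2 .
\]
So $Z^2\le C/M$ when $M$ is large and $\eps$ is then small. Thus $Z\to0$ uniformly as $\eps\to0$. By Lemma~\ref{eos} and Eq.~\ref{thermo}, $\av{|\Sigma-P(z)I|}\to0$. It remains to note that $\av\Sigma=\mu(\Sigma_{Q_1})$.
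\end{proof}

\begin{proposition}\label{Zbound}
Under DS$(b,\theta)$ with $\theta<1$, for large $L$ and small $h$, we have $Z\le C\eps$ and $\vartheta\le C\eps$.
\end{proposition}

\begin{proof}
Take $\bar\Sigma=\pi_z(\Sigma_{Q_1})$. By Lemmas~\ref{stein} and \ref{point}, on $\{\zeta\le M\}$,
\begin{equation}\label{lin}
\varrho-\rho=(\zeta-z)K*w_\rho+O(\vartheta),\qquad \Sigma-\bar\Sigma=(\zeta-z)K*w_\Sigma+O(\vartheta),
\end{equation}
where $\|w_\rho\|_2+\|w_\Sigma\|_2\le C$ independently of $M$. On $\{\zeta>M\}$ both left sides are at most $C|\zeta-z|$ in modulus. Hence $Z_\varrho+\|\Sigma-\bar\Sigma\|\le CZ+C_M\vartheta$.

Fix $\delta\in(0,1)$ and use Lemma~\ref{eos} with $\eta=\delta^3$. By Eqs.~\ref{resp} and \ref{thermo}, $\pi_z(w_\rho)=\rho'(z)\ge c$. By Eq.~\ref{resp} at $t=z+\delta$ and the last part of Lemma~\ref{eos},
\[
\pi_z(w_\Sigma)=P_\delta I+O(\delta),\qquad P_\delta=\frac{P(z+\delta)-P(z)}{\delta}\ge c .
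\]

On the set $\mathcal A=\{|\zeta-z|\le\delta\}$, use Lemma~\ref{fluct} to replace $K*w_\rho$ and $K*w_\Sigma$ in Eq.~\ref{lin} by $\rho'(z)$ and $P_\delta I$. The resulting errors have norm at most $C_M(\delta Z+\vartheta)$. Since $\Lambda:I=\varrho-\rho$,
\[
\av{1_{\mathcal A}\,\Lambda:(\Sigma-\bar\Sigma)}\ge c\|1_{\mathcal A}(\zeta-z)\|^2-C_M(Z+\vartheta)(\delta Z+\vartheta).
\]

The set $\mathcal B=\{|\zeta-z|>\delta,\ \zeta\le M\}$ has $\|1_{\mathcal B}\|\le Z/\delta$. On this set the additive errors of Lemma~\ref{eos} therefore become relative ones:
\[
\av{1_{\mathcal B}\,\Lambda:(\Sigma-\bar\Sigma)}\ge\frac cM\|1_{\mathcal B}(\zeta-z)\|^2-C\Big(Z_\varrho+\frac Z\delta\Big)\Big(\frac{\eta Z}\delta+\eta Z_\varrho+C_{M,\eta}\vartheta\Big).
\]

Add these two estimates to Eq.~\ref{high} and apply Lemma~\ref{balance}. The result is
\[
\frac cMZ^2\le(CM^{-2}+C_M\delta)Z^2+C_{M,\delta}\,\vartheta(Z+\vartheta).
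\]
Choose $M$ large and then $\delta$ small. We obtain $Z\le C\vartheta=C(\eps+\sqrt{hZ}+hZ)$, which implies $Z\le C\eps$ for small $h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $|u|_3\le1$. For bounded $L$ the claim is trivial, since $|u(X)-u(\emptyset)|\le C|X|$. So let $L$ be large.

Subtract from $u$ the multiple $\dot u/\rho'(z)$ of $\rho_{Q_1}$. This multiple is bounded. The subtraction does not change the errors, because $\mu$, $\pi$ and $\pi_z$ have the same density. We may thus assume $\dot u=0$. Lemma~\ref{stein} and translation invariance give a field $w=w_G$ with $\|w\|_2\le C$ and $\pi_z(w)=0$, such that
\[
\mu(u)-\pi_z(u)=V^{-1}\E\D_z(K*w)+V^{-1}\E\D_z(w-K*w).
\]
By Lemma~\ref{fluct} and Proposition~\ref{Zbound}, $\|K*w\|\le C\eps$. The first term is then $O(\eps^2)$, by Eq.~\ref{act1}.

For the second term write $w-K*w=\dv J$, with $J=\Gamma*w$ and $\Gamma=\nabla\Delta^{-1}(\delta_0-K)$. Newton's theorem on $\R^3$ gives $\int|\Gamma|\le\int|y|K\le C/h$, so $|J|\le C/h$. The gradient bound for the Green function of $\T$ gives $|\Gamma(y)|\le C(1+|y|^{-2})$. Hence $J_i=J(\cdot,X^i)$ satisfies $|J_i-J|\le C$.

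We claim that $\|J\|\le C$. Let $\ell$ run over the powers of two in $[1,\min(L,1/h)]$, and let $K_\ell$ be the Gaussian density of variance $\ell^2$. For nonzero frequencies $k$ of $\T$,
\[
|\hat\Gamma(k)|^2\le C\min(|k|^{-2},h^{-2})\le C\Big(1+\sum_\ell\ell^2|\hat K_\ell(k)|^2\Big).
\]
Parseval's identity and Lemma~\ref{fluct} give
\[
\|J\|^2\le C+C\sum_\ell\ell^2\|K_\ell*w\|^2\le C+C\sum_\ell\ell^2(\ell^{-3}+\eps^2)\le C .
\]
The summability of $\ell^2\ell^{-3}$ is where three dimensions are needed.

Now integrate by parts in $x_i$ and use Eq.~\ref{sqrt}:
\[
|V^{-1}\E\D_z\dv J|=\Big|V^{-1}\sum_i\E\int\nabla f_i\cdot J_i\Big|\le Ch^2\Big(V^{-1}\sum_i\E\int f_i|J_i|^2\Big)^{1/2}.
\]
Average the inequality $f_i(y)\le2f_i(y')+2(\sqrt{f_i(y)}-\sqrt{f_i(y')})^2$ against $K(y-y')$. By Eq.~\ref{sqrt} again, the expression under the root is at most
\[
C\av{\zeta(1+|J|^2)}+Ch^2\sup|J|^2\le C+CZ\|J\|\sup|J|\le C\eps/h .
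\]
The second term is thus at most $Ch^{3/2}\eps^{1/2}\le C\eps^2$. We have shown that $|\mu(u)-\pi_z(u)|\le C(h^2+1/V)$.

At fixed $N$ and $L$, Proposition~\ref{fisher} and the Poincar\'e inequality show that $\mu\to\pi$ in total variation as $h\to0$. Hence also $|\pi(u)-\pi_z(u)|\le C/V$, and the theorem follows.
\end{proof}

\section{Conclusions}

For the force fields of Eq.~\ref{ff}, and under a static mixing condition, the stepsize needed for a given accuracy in local averages does not shrink as the system grows. In the thermodynamic limit the error is $O(\delta t^2)$ for BAOAB at fixed friction and $O(\delta t^4)$ for its limit method. The schemes enter the proof only through Proposition~\ref{fisher} and Lemma~\ref{balance}. These are the two properties to check for any other integrator whose invariant law has the same symmetries.

The results have limits. The force field has a smooth core and a crowding switch, so singular potentials are not covered. We have verified the mixing condition only at low density and at high temperature; elsewhere it is a hypothesis about equilibrium. Where it fails, Theorem~\ref{press} gives consistency of the pressure but no order. The constants for BAOAB depend on $\gamma$, and we have not treated the crossover to infinite friction. Finally, the theorems concern stationary bias and do not bound the time needed to reach stationarity.

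\section*{Appendix: Bounds on the Force Field}

If $k$ particles lie in a unit ball, each has $n_0\ge(k-1)/125$. Particles with $n_0\le C$ therefore have bounded local density. If a positive function varies by a bounded factor on unit balls, its sum over such particles is at most $C$ times its integral. Also $|\mathbf n|\le Cn_0$, so $\Phi$ and its derivatives are bounded on the attainable values. The statements on $S_i$ follow from $|r||\nabla\omega|\le C\omega_0$.

Adding particles only increases $n_0$. In a difference of $U$, we thus need consider only the particles already active and the added ones. This gives
\[
|D_{a_1}\cdots D_{a_r}U|\le C\int\prod_j\omega_0(a_j-y)\dd y+C\sum_j\prod_{l\ne j}\omega_0(a_l-a_j).
\]
Taking $a_1=0$ and using $\omega_0*\omega_0\le C\omega_0$ proves the first three parts of (F1).

For a sum of site functions over a cube, the same bound holds with $y$, respectively $a_j$, restricted to a neighbourhood of the cube. The argument uses only that the site function is a smooth function, vanishing for large $n_0$, of sums of kernels bounded by $C\omega_0$. This proves (F4) and covers the energy and the histogram bins.

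For the last part of (F1), bound $|D_aD_xU(X\setminus x)|$ by three kinds of terms. The first is $C\omega_0(x'-a)\omega_0(x'-x)$, for $x'$ active in $X\setminus x$. Such an $x'$ has $n_0\le C$ in $X$, so we may sum over $x$ and then over $x'$. The second is $C\omega_0(x-a)$ for active $x$, which is summable. The third is $C\omega_0(x-a)$ when $n_0(a,X\setminus x)\le n_*$. In that case $n_0(a,X)\le C$, so these terms are summable too.

For (F2), consider the $k$th derivative of the $i$th term of $U$. It vanishes unless $i$ is active, and the sum of the moduli of all its entries is then at most $C$. If the first index belongs to a particle $j\ne i$, the sum over the other indices is at most $C\omega_0(x_i-x_j)$. Summing over active $i$ gives (F2).

For the force bound in (F3), let a unit ball contain $k\ge2$ particles, and let $x_j$ be one of them. Every active $i$ has $\omega_0(x_i-x_j)\le C/k$. If $j$ is inactive, it follows that $|F_j|\le C\int_{\R^3}\min(\omega_0,1/k)\le Ck^{-1/2}$. At most $C$ particles in the ball are active, and their forces are bounded by (F2).

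\end{document}
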